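# Control of the operator as a substitute for inside information: a dichotomy for controlled SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an SPDE with Brownian and Poisson noise. A bounded control $u(t,x)$ enters the Brownian coefficient, with nonvanishing derivative, and also an operator $A_u$ in non-divergence form. For uniformly parabolic families of Lévy generators $A_u=A+uA'$ on a torus, with $A$ symmetric and of compact resolvent, exactly one of the following holds:

- $A'$ is bounded relative to $(1-A)^{1/2}$. Then the states are bounded and depend continuously on the control.
- $A'$ is not so bounded. Then the graph of the control-to-state map is dense: any control, any predictable trajectory and any terminal value can be approximated simultaneously in $L^2$.

The second conclusion also holds for elliptic operators in a bounded domain, if the $u$-derivative of the leading coefficient at $u=0$ is almost everywhere nonzero.

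In the dense case we solve the insider control problem of Draouil and Øksendal for bounded continuous payoffs. Its value is the expected pointwise supremum of the payoff, so inside information is worthless unless it appears in the data. For fractional Laplacians we also find the critical Hölder exponent of the controls.

## 1 Introduction

Let $Y=Y^u$ be the solution on $(0,T)\times D$ of

$$
\begin{aligned}
dY(t,x)={}&[A_{u(t,x)}Y(t,x)+a(t,x,Y,u)]\,dt+b(t,x,Y,u)\,dB(t)\\
&+\int_{\mathbb R}c(t,x,Y,u,\zeta)\,\tilde N(dt,d\zeta),\qquad Y(0)=\xi .
\end{aligned}\tag{1.1}
$$

Here $B$ is a Brownian motion and $\tilde N$ a compensated Poisson random measure with Lévy measure $\nu$. The filtration is the completed one generated by $B$, $\tilde N$ and a $\sigma$-field $\mathcal F_0$, the three being independent. Integrands are taken in their predictable versions. The control has values in $\mathbb U=[-1,1]$. To form $A_{u(t,x)}Y(t,x)$ one computes $A_vY(t,x)$ for constant $v$ and then puts $v=u(t,x)$.

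Draouil and Øksendal [DØ] studied this equation for a controller who knows a random variable $Z$ in advance. Her performance is

$$
J(u)=\mathbb E\Big[\int_0^T\!\!\int_D h(t,x,Y,u,Z)\,dx\,dt+\int_D h_T(x,Y(T,x),Z)\,dx\Big].\tag{1.2}
$$

**Problem 1.1.** Determine $\sup_uJ(u)$ and the controls which attain it.

They proved maximum principles for this problem, whose two new features are the inside information and the control in the operator. We show that the second feature, once it is strong enough, does everything that the first could do.

We treat two classes of operators, and write $A=A_0$ and $H=L^2(D)$.

**(L) Lévy generators.** $D=(\mathbb R/2\pi\mathbb Z)^d$. For each $u\in\mathbb U$, $A_u=A+uA'$ generates a Lévy process on $\mathbb R^d$, which is symmetric for $u=0$. Write $Ae^{ik\cdot x}=-\psi(k)e^{ik\cdot x}$ and $A'e^{ik\cdot x}=m(k)e^{ik\cdot x}$ for $k\in\mathbb Z^d$. We assume

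$$\psi(k)\to\infty\ \text{ as }|k|\to\infty,\qquad |m|\le c_0\psi+C\ \text{ for some }c_0<1 .$$

We put $V=\{\varphi:\sum_k(1+\psi(k))|\hat\varphi(k)|^2<\infty\}$.

**(E) Elliptic operators.** $D\subset\mathbb R^d$ is bounded and open, $V=H^1_0(D)$, and

$$A_u=\sum\alpha_{ij}(x,u)\partial_i\partial_j+\sum\alpha_i(x,u)\partial_i .$$

The coefficients are in $C_b^\infty(\mathbb R^d\times\mathbb U)$, and the matrix $\alpha=(\alpha_{ij})$ is symmetric and uniformly elliptic.

Throughout, $\xi\in L^2(\Omega,\mathcal F_0;V)$. We regard $\sigma=(b,c)$ as a function with values in $\mathcal K=\mathbb R\oplus L^2(\nu)$. The coefficients $a,\sigma$ are jointly measurable and predictable, and we use two assumptions on them.

**(C)** $a$ is uniformly Lipschitz in $y$ and continuous in $u$, $\sigma$ is $C^2$ in $(x,y,u)$, and

$$|\sigma_y|+|\sigma_{yu}|\le C,\qquad |a|+|\sigma|+|\sigma_x|+|\sigma_u|+|\sigma_{uu}|\le C(1+|y|).$$

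**(B)** $b_u(t,x,y,0)$ never vanishes.

Let $\mathbb L$ be the predictable part of $L^2(\Omega\times[0,T]\times D)$, let $\mathbb L_{\mathbb U}$ be its $\mathbb U$-valued elements, and let $\mathbb L_T=L^2(\Omega,\mathcal F_T;H)$. The set $\mathcal A$ of admissible controls consists of the $u\in\mathbb L_{\mathbb U}$ with $\sup_{t,\omega}\|u(t,\cdot)\|_{C^1}<\infty$. For these, (1.1) is well posed by the classical theory.

**Theorem 1.2 (Dichotomy).** *Assume (C) and (B).*

*(a) In case (L) suppose that*

$$\sup_{k\in\mathbb Z^d}\frac{|m(k)|}{\sqrt{1+\psi(k)}}<\infty,\tag{1.3}$$

*and in case (E) that $\alpha$ does not depend on $u$. Then (1.1) has a unique solution for every $u\in\mathbb L_{\mathbb U}$. The map $u\mapsto(Y^u,Y^u(T))$ is bounded and continuous from $\mathbb L_{\mathbb U}$ to $\mathbb L\times\mathbb L_T$.*

*(b) In case (L) suppose that (1.3) fails, and in case (E) that $\partial_u\alpha(x,0)\neq0$ for a.e. $x$. Then*

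$$\{(u,Y^u,Y^u(T)):u\in\mathcal A\}\quad\text{is dense in}\quad\mathbb L_{\mathbb U}\times\mathbb L\times\mathbb L_T .$$

*Moreover, for each $\varepsilon>0$ the pairs $(Y^u,Y^u(T))$ with $u\in\mathcal A$, $|u|\le\varepsilon$, are dense in $\mathbb L\times\mathbb L_T$.*

We call the situation in (b) *supercritical*. Part (a) is routine, and (b) is the main result. It says that after taking closures the state equation imposes no constraint at all. We deduce the solution of Problem 1.1 in the supercritical case in Section 6.

The mechanism is as follows. A control of size $\delta$ and frequency $k$ makes the $k$-th mode of $Y$ store the Brownian increment of the last $1/\psi(k)$ units of time. This mode has amplitude $\delta\psi(k)^{-1/2}$. The product $uA'Y$ transfers it to the low modes, with a sign that the controller chooses *after* seeing the increment. The result is a drift of size $\delta^2|m(k)|\psi(k)^{-1/2}$, of either sign.

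**Earlier work.** Diehl, Friz and Gassiat [DFG, Remark 11] observed that a control problem degenerates if the controller acts on the diffusion coefficient and knows the whole Brownian path. Our value formula has the form of theirs, but our controls do not anticipate. Maximum principles with controlled noise and a fixed operator are in [FHT] and [SW]. Controlled operators in divergence form are treated in [L] without noise, and in [ATZ] for controls independent of $x$. The general idea that fast oscillations create new drift terms is well known. See [S] for SDEs, [AS] for control of PDEs, and [CF], [HS] for supports of singular SPDEs. We know of no earlier version of Theorem 1.2(b) or of the criterion (1.3).

## 2 The state equation

For $G=(G^0,G^1)$ with values in $\mathcal K$ we write $G\,dM=G^0dB+\int G^1(\zeta)\tilde N(dt,d\zeta)$. We recall the variational theory of such equations; see [P], [G], [BLZ].

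Let $\mathsf V\subset\mathsf H\subset\mathsf V'$ be a Gelfand triple of separable Hilbert spaces. Let $\mathsf A(t,\omega):\mathsf V\to\mathsf V'$ be linear, predictable, uniformly bounded and *coercive*, meaning that $\langle\mathsf A\varphi,\varphi\rangle\le-C^{-1}\|\varphi\|^2_{\mathsf V}+C\|\varphi\|^2_{\mathsf H}$. Then, for predictable data, the equation $dR=(\mathsf AR+F)dt+G\,dM$ has a unique solution whenever the right side of (2.1) is finite. Itô's formula holds for $\|R\|_{\mathsf H}^2$, and

$$
\mathbb E\|R(t)\|^2_{\mathsf H}+\mathbb E\int_s^t\|R\|^2_{\mathsf V}\le C\,\mathbb E\Big[\|R(s)\|^2_{\mathsf H}+\int_s^t\big(\|F\|^2_{\mathsf V'}+\|G\|^2_{\mathsf H\otimes\mathcal K}\big)\Big].\tag{2.1}
$$

By Picard iteration, $F$ and $G$ may also be Lipschitz functions of $R\in\mathsf H$. If the hypotheses hold in a stronger triple as well, uniqueness shows that the solution satisfies the stronger estimate.

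We now introduce a common notation for the two cases. In case (E) put $\mathcal G\varphi=|\nabla\varphi|$. In case (L) write $\psi(k)=k\cdot Qk+\int(1-\cos k\cdot y)\,\pi(dy)$ and put

$$(\mathcal G\varphi)(x)^2=|Q^{1/2}\nabla\varphi(x)|^2+\tfrac12\int|\varphi(x+y)-\varphi(x)|^2\,\pi(dy).$$

Let $\|\cdot\|$ be the norm of $H$, and let $\|\varphi\|_1^2=\|\varphi\|^2+\|\mathcal G\varphi\|^2$. The latter is the norm of $V$. We use both norms also for $\mathcal K$-valued functions, without boundary conditions. For processes starting at time $s$ we put

$$\|F\|_{0,t}^2=\mathbb E\int_s^t\|F\|^2,\qquad \|F\|_{1,t}^2=\mathbb E\int_s^t\|F\|_1^2 .$$

Minkowski's inequality gives

$$\mathcal G(v\varphi)\le\|v\|_\infty\,\mathcal G\varphi+|\varphi|\,\mathcal Gv,\qquad \mathcal Gv\le C\|v\|_{C^1}.\tag{2.2}$$

Let $\Phi(x,y,u)$ be $C^1$ with $|\Phi_y|\le C_1$ and $|\Phi_x|\le C_1(1+|y|)$. Then for $Y\in V$ and $v\in C^1$,

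$$\mathcal G\big(\Phi(\cdot,Y,v)\big)\le CC_1(1+|Y|+\mathcal GY)+\sup_{|u|\le\|v\|_\infty}|\Phi_u(\cdot,Y,u)|\;\mathcal Gv .\tag{2.3}$$

For the gradient part this is the chain rule. For the increments, change first $u$, then $x$, then $y$, and use Minkowski's inequality.

For $u\in\mathcal A$, the operator $A_u:V\to V'$ is bounded and coercive, with constants depending on $u$ only through its $C^1$ bound. In case (E) this follows by integration by parts. In case (L) it follows from $c_0<1$, since by (2.2)

$$|\langle A'\varphi,u\phi\rangle|\le c_0\|\mathcal G\varphi\|\big(\|\mathcal G\phi\|+C\|u\|_{C^1}\|\phi\|\big)+C\|\varphi\|\|\phi\| .$$

Thus $Y^u$ is well defined. The embedding $V\subset H$ is compact, so $e^{tA}$ is compact for $t>0$.

**Proof of Theorem 1.2(a).** We have the pointwise bound $|(A_u-A_{u'})\varphi|\le C|u-u'|\,\varphi^*$, with $\varphi^*=|A'\varphi|$ in case (L) and $\varphi^*=|\nabla\varphi|$ in case (E). In both cases $\|\varphi^*\|\le C\|\varphi\|_1$. Hence $A_u$ is bounded and coercive uniformly in $u\in\mathbb L_{\mathbb U}$. This gives existence, uniqueness and a uniform bound.

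Let $u_n\to u$ and $Y=Y^u$. By dominated convergence, $(A_{u_n}-A_u)Y$, $a(Y,u_n)-a(Y,u)$ and $\sigma(Y,u_n)-\sigma(Y,u)$ tend to $0$ in $\|\cdot\|_{0,T}$. Continuity follows from (2.1) and Gronwall's lemma. $\square$

**Remark 2.1.** The states are bounded in two further situations, even for supercritical operators.

- If the controls do not depend on $x$, their $C^1$ bounds are uniform.
- In case (L), suppose that $\sigma$ does not depend on $u$. The operator $A_u$ is uniformly coercive in the triple $\operatorname{Dom}(A)\subset V\subset H$, because $\|uA'\varphi\|\le c_0\|A\varphi\|+C\|\varphi\|$. Also $\|\sigma(Y)\|_1\le C(1+\|Y\|_1)$ by (2.3). Now apply (2.1) and Gronwall's lemma.

## 3 Estimates at high frequencies

In Sections 3–5 we assume (C) and that the operator is supercritical. We choose frequencies $k_n$, numbers $\lambda_n\ge1$ and $m_n\in\mathbb C$, and smooth real functions $\mu,\kappa$ with $\inf\mu>0$. We write

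$$e_n(x)=e^{ik_n\cdot x},\qquad\Lambda_n=|m_n|\lambda_n^{-1/2}.$$

*Case (E).* By Fubini's theorem there is a unit vector $\theta$ such that $\kappa(x)=\theta\cdot\partial_u\alpha(x,0)\theta$ is nonzero for a.e. $x$. Put $\mu(x)=\theta\cdot\alpha(x,0)\theta$, $k_n=n\theta$, $\lambda_n=n^2$ and $m_n=-n^2$.

*Case (L).* Put $\mu=\kappa=1$, $\lambda(k)=1+\psi(k)$ and $\Lambda(k)=|m(k)|\lambda(k)^{-1/2}$. The function $\Lambda$ is unbounded and $\Lambda^2\le C\lambda$. Hence

$$S_n=\sup_k\frac{\Lambda(k)^2}{1+\lambda(k)/n}$$

is finite and tends to $\infty$. Choose $k_n$ at which the quotient is at least $S_n/2$, and put $\lambda_n=\lambda(k_n)$, $m_n=m(k_n)$. Then for all $k$,

$$\Lambda(k)^2\le2\Lambda_n^2\,\frac{1+\lambda(k)/n}{1+\lambda_n/n}\le2\Lambda_n^2\Big(1+\frac{\lambda(k)}{\lambda_n}\Big).\tag{3.1}$$

In both cases

$$\Lambda_n\to\infty,\qquad\Lambda_n\le C\lambda_n^{1/2},\qquad|k_n|\to\infty,\qquad\mathcal Ge_n\le\lambda_n^{1/2}.\tag{3.2}$$

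On the torus, $C_c^\infty(D)$ means $C^\infty(D)$.

**Lemma 3.1.** *Fix $\chi\in C_c^\infty(D)$. There are a seminorm $[\,\cdot\,]:V\to[0,\infty]$ and a constant $C$, independent of $n$, with the following properties. If $v\in C^1$ and $\phi\in H^2$ are supported in $\operatorname{supp}\chi$, and $|v|\le1$, then*

$$\|(A_v-A)\varphi\|\le C\|v\|_\infty[\varphi],\tag{3.3}$$

$$\|(A+\lambda_n\mu)(e_n\phi)\|\le C\lambda_n^{1/2}\|\phi\|_{H^2},\tag{3.4}$$

$$\|(A_v-A)(e_n\phi)-v\,m_n\kappa\,e_n\phi\|\le C\|v\|_\infty\big(\lambda_n^{1/2}+\|v\|_\infty|m_n|\big)\|\phi\|_{H^2}.\tag{3.5}$$

*If $dR=(AR+F)dt+(G_1+G_2)dM$ on $[s,t]$, then*

$$
\begin{aligned}
\Big(\mathbb E\int_s^t[R]^2\Big)^{1/2}\le{}& C\Big((\mathbb E\|R(s)\|_1^2)^{1/2}+\|F\|_{0,t}+\|G_1\|_{1,t}\Big)\\
&+C\Lambda_n\Big(\|G_2\|_{0,t}+\lambda_n^{-1/2}\|G_2\|_{1,t}\Big).
\end{aligned}\tag{3.6}
$$

*Proof. Case (E).* Take $\chi_1\in C_c^\infty(D)$ equal to $1$ near $\operatorname{supp}\chi$, and put $[\varphi]=\|\chi_1\varphi\|_{H^2}$. Leibniz's rule and Taylor's formula in $u$ give (3.3)–(3.5).

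The process $\chi_1R$ solves the same type of equation on $\mathbb R^d$. Its noise coefficient is $\chi_1(G_1+G_2)$ and its forcing is $\chi_1F+\chi_1AR-A(\chi_1R)$. The commutator is bounded in $H$ by $C\|R\|_1$, which is controlled by (2.1). The operator $A$ is coercive in $H^2(\mathbb R^d)\subset H^1(\mathbb R^d)\subset L^2(\mathbb R^d)$. Estimate (2.1) in this triple gives (3.6), because $\Lambda_n=\lambda_n^{1/2}$.

*Case (L).* Put $[\varphi]=\|A'\varphi\|$, so that (3.3) is clear. By the Lévy–Khintchine formula and the Cauchy–Schwarz inequality, every Lévy exponent $\Psi$ satisfies

$$|\Psi(k+j)-\Psi(k)-\Psi(j)|\le2\sqrt{\operatorname{Re}\Psi(k)\operatorname{Re}\Psi(j)},\qquad|\Psi(j)|\le C(1+|j|^2).$$

Apply this to $\psi$ and to $\psi-m$. The real part of the latter is at most $2\psi$, since $\psi+m$ is also an exponent. We obtain

$$|\psi(k_n+j)-\lambda_n|+|m(k_n+j)-m_n|\le C\lambda_n^{1/2}(1+|j|^2).$$

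Parseval's identity now gives (3.4) and (3.5).

Each Fourier coefficient of $R$ solves a scalar linear equation. Young's inequality and the Itô isometry give

$$\mathbb E\int_s^t|\hat R(k)|^2\le\frac{C}{\lambda(k)}\,\mathbb E\Big[|\hat R(s,k)|^2+\int_s^t\Big(\frac{|\hat F(k)|^2}{\lambda(k)}+|\hat G_1(k)|^2+|\hat G_2(k)|^2\Big)\Big].$$

Multiply by $|m(k)|^2=\Lambda(k)^2\lambda(k)$ and sum over $k$. Use (3.1) for the last term and $\Lambda^2\le C\lambda$ for the others. This proves (3.6). $\square$

## 4 Transforming the noise into a drift

A *step field* is a process $\sum_i\mathbf 1_{(s_i,s_{i+1}]}(t)\phi_i$ over a finite partition, where $\phi_i$ is $\mathcal F_{s_i}$-measurable and takes finitely many values in $C_c^\infty(D)$. We define $\mathcal K$-valued step fields in the same way. Step fields are dense in $\mathbb L$. By smooth truncation, a bounded element of $\mathbb L$ is a limit of uniformly bounded step fields, and $\mathcal A$ is dense in $\mathbb L_{\mathbb U}$.

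In this section all equations start at a time $s<T$ from a fixed value in $L^2(\Omega,\mathcal F_s;V)$. Put

$$q=\frac{1-e^{-\mu}}{\mu},\qquad\rho=\frac{\kappa\,q^2}{\sqrt{2\pi}} .$$

For bounded $g\in\mathbb L$ let $Y_g$ solve

$$dY=\big[AY+a(Y,0)+\rho\,g\,b_u(Y,0)\big]dt+\sigma(Y,0)\,dM.\tag{4.1}$$

Let $g$ be a step field, and choose a real $\chi\in C_c^\infty(D)$ with $\chi g=g$. Put

$$\delta_n=\Lambda_n^{-1/2},\qquad\vartheta_n=m_n/|m_n|,\qquad t_j=s+j/\lambda_n .$$

Let $\eta(t)=\eta_j$ on $(t_j,t_{j+1}]$, where $\eta_0=0$ and $\eta_j=\operatorname{sgn}(B(t_j)-B(t_{j-1}))$ for $j\ge1$. Our controls are

$$v_n=\delta_n\operatorname{Re}(e_n\Gamma),\qquad\Gamma=\chi+\vartheta_n\,g\,\eta .\tag{4.2}$$

By (2.2) and (3.2),

$$|v_n|\le C\delta_n\to0,\qquad\mathcal Gv_n\le C\delta_n\lambda_n^{1/2}.\tag{4.3}$$

In particular $v_n\in\mathcal A$ for large $n$.

**Theorem 4.1 (Creation of drift).** *For each step field $g$, the function $t\mapsto\mathbb E\|Y^{v_n}(t)-Y_g(t)\|^2$ tends to $0$ boundedly and pointwise on $[s,T]$.*

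*Proof.* Write $Y_n=Y^{v_n}$, $Y=Y_g$ and $f_n=(A_{v_n}-A)Y_n$, and drop the index from $\delta,\lambda,\Lambda,\vartheta$. Then

$$dY_n=[AY_n+f_n+a(Y_n,v_n)]dt+\sigma(Y_n,v_n)dM.\tag{4.4}$$

The coercivity constants of $A_{v_n}$ are not uniform in $n$, so we treat $f_n$ as a forcing term.

*Step 1: $f_n\in\mathbb L$ for large $n$.* For $f\in\mathbb L$ let $R_f$ solve

$$dR=[AR+f+a(Y_n,v_n)]dt+\sigma(Y_n,v_n)dM .$$

By (2.3), $\|\sigma(Y_n,v_n)\|_{1,T}<\infty$. By (3.3) and (3.6), $f\mapsto(A_{v_n}-A)R_f$ maps $\mathbb L$ into itself with Lipschitz constant $C\delta$. For large $n$ it has a fixed point $f$. The difference $R_f-Y_n$ solves $dR=A_{v_n}R\,dt$ with zero initial value, so it vanishes. Hence $f_n=f$.

*Step 2: the oscillating part of the state.* Let $\beta=(\beta^0,\beta^1)$ be any $\mathcal K$-valued step field. Below, $C$ is independent of $n,t,\beta$, and $C_\beta$ is independent of $n,t$. Define

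$$\Xi(t,x)=\lambda^{1/2}\int_s^te^{-\lambda\mu(x)(t-r)}\Gamma(r,x)\beta(r,x)\,dM(r),\qquad w=\delta\lambda^{-1/2}\operatorname{Re}(e_n\Xi).$$

The $x$-derivatives of $e^{-\lambda\mu(x)r}$ up to order two are bounded by $Ce^{-\lambda r/C}$. The Itô isometry therefore gives

$$\sup_{t,x}\mathbb E|\Xi(t,x)|^2+\sup_t\mathbb E\|\Xi(t)\|_{H^2}^2\le C_\beta.\tag{4.5}$$

We have $dw=-\lambda\mu w\,dt+v_n\beta\,dM$. Hence $R=Y_n-w$ satisfies the equation in Lemma 3.1 with

$$F=f_n+a(Y_n,v_n)+(A+\lambda\mu)w,\qquad G_1=\sigma(Y_n,0),$$

$$G_2=\sigma(Y_n,v_n)-\sigma(Y_n,0)-v_n\beta .$$

By (3.4) and (4.5), $\|(A+\lambda\mu)w\|_{0,T}\le C_\beta\delta$. By (2.3), $\|G_1\|_1\le C(1+\|Y_n\|_1)$.

Put $\Delta=|\sigma_u(Y_n,0)-\beta|+\delta(1+|Y_n|)$ and $\Phi(x,y,u)=\sigma(x,y,u)-\sigma(x,y,0)-u\beta(x)$. By (C), $|\Phi_u(\cdot,Y_n,u)|\le C\Delta$ for $|u|\le\|v_n\|_\infty$. So (2.3) and (4.3) give

$$|G_2|\le C\delta\Delta,\qquad\mathcal GG_2\le C\delta\lambda^{1/2}\Delta+C_\beta(1+|Y_n|+\mathcal GY_n).$$

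Since $\delta^2\Lambda=1$ and $\Lambda\le C\lambda^{1/2}$, it follows that

$$\delta\Lambda\big(\|G_2\|+\lambda^{-1/2}\|G_2\|_1\big)\le C\|\Delta\|+C_\beta\delta(1+\|Y_n\|_1).$$

Applying (3.3) and (3.6) to $R$, we obtain

$$\|f_n-(A_{v_n}-A)w\|_{0,t}\le C\|\sigma_u(Y_n,0)-\beta\|_{0,t}+C_\beta\delta\big(1+\|f_n\|_{0,t}+\|Y_n\|_{1,t}\big).\tag{4.6}$$

Also, by (3.5), (4.5) and $\delta^2|m_n|\lambda^{-1/2}=1$,

$$\|(A_{v_n}-A)w-P_n\|_{0,T}\le C_\beta\delta,\qquad P_n:=\kappa\operatorname{Re}(e_n\Gamma)\operatorname{Re}(\vartheta e_n\Xi).\tag{4.7}$$

*Step 3: uniform bounds.* By (2.1) for (4.4) and Gronwall's lemma,

$$\mathbb E\|Y_n(t)\|^2+\|Y_n\|_{1,t}^2\le C(1+\|f_n\|_{0,t}^2).$$

Take $\beta=0$ in (4.6), so that $w=0$. For large $n$ the terms containing $\delta$ can be absorbed, which leaves $\|f_n\|_{0,t}\le C(1+\|Y_n\|_{0,t})$. A second use of Gronwall's lemma gives

$$\sup_t\mathbb E\|Y_n(t)\|^2+\|Y_n\|_{1,T}+\|f_n\|_{0,T}\le C.\tag{4.8}$$

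*Step 4: averaging.* Let $\beta$ again be arbitrary and put $F_n=P_n-\rho g\beta^0$. We claim that for $\tau\in[s,T]$ and $\varphi\in C_c^\infty(D)$,

$$\int_s^\tau(F_n,\varphi)_H\,dt\to0\quad\text{in }L^2(\Omega).\tag{4.9}$$

We have

$$P_n=\frac\kappa2\operatorname{Re}\big(e_n^2\,\vartheta\Gamma\Xi+\vartheta\chi\Xi+g\eta\Xi\big).$$

The first term contributes $O(|k_n|^{-1})$, by an integration by parts in $x$ and (4.5). The second contributes $O(\lambda^{-1/2})$, because

$$\lambda\mu\int_s^\tau\Xi\,dt=\lambda^{1/2}\int_s^\tau\Gamma\beta\,dM-\Xi(\tau).$$

For the third, fix $x$ and put $X_j=\lambda\int_{t_j}^{t_{j+1}}g\eta\Xi\,dt$, so that $\mathbb E|X_j|^2\le C_\beta$. Call $j\ge2$ *regular* if $(t_{j-2},t_{j+1}]$ lies in one interval of a common partition for $g$ and $\beta$. The number of other indices is bounded in $n$. For regular $j$,

$$\mathbb E[X_j\mid\mathcal F_{t_j}]=q\,g\,\eta_j\,\Xi(t_j),$$

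$$\Xi(t_j)=e^{-\mu}\Xi(t_{j-1})+\lambda^{1/2}(\chi+\vartheta g\eta_{j-1})\int_{t_{j-1}}^{t_j}e^{-\lambda\mu(t_j-r)}\beta\,dM(r).$$

The sign $\eta_j$ has mean zero, and it is independent of the pair consisting of $\mathcal F_{t_{j-1}}$ and $\tilde N$. Given $\Delta B=B(t_j)-B(t_{j-1})$, the integral $\int_{t_{j-1}}^{t_j}e^{-\lambda\mu(t_j-r)}dB(r)$ has conditional mean $q\,\Delta B$. Since $\mathbb E|\Delta B|=\sqrt{2/(\pi\lambda)}$, we get

$$\mathbb E[X_j\mid\mathcal F_{t_{j-1}}]=\sqrt{2/\pi}\;q^2g\,(\chi+\vartheta g\eta_{j-1})\beta^0,$$

$$\mathbb E[X_j\mid\mathcal F_{t_{j-2}}]=\sqrt{2/\pi}\;q^2g\beta^0 .$$

The variables $X_j-\mathbb E[X_j\mid\mathcal F_{t_{j-2}}]$ are orthogonal when their indices differ by at least $3$. The irregular indices and a last incomplete interval contribute $O(\lambda^{-1})$ to the time integral. Hence, uniformly in $x$,

$$\mathbb E\Big|\int_s^\tau\big(g\eta\Xi-\sqrt{2/\pi}\,q^2g\beta^0\big)dt\Big|^2\le C_\beta\lambda^{-1}.$$

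This proves (4.9).

Let $\mathcal S_tF=\int_s^te^{(t-r)A}F(r)\,dr$. Since the semigroup is compact, $\mathcal S_t:L^2(s,T;H)\to H$ is compact. It is therefore a norm limit of operators $\mathcal S_t\Pi$, where $\Pi$ is the orthogonal projection onto the span of finitely many functions $\mathbf 1_{(s,\tau]}\varphi$. By (4.9) and the bound $\|F_n\|_{0,T}\le C_\beta$,

$$\mathbb E\|\mathcal S_tF_n\|^2\to0\quad\text{for each }t.\tag{4.10}$$

*Step 5: conclusion.* Subtract the mild forms of (4.4) and (4.1), and write

$$f_n-\rho g\,b_u(Y,0)=(f_n-P_n)+F_n+\rho g\,(\beta^0-b_u(Y,0)).$$

By (4.6)–(4.8) and the bound on $\sigma_{yu}$,

$$\|f_n-P_n\|_{0,t}\le C\|Y_n-Y\|_{0,t}+C\|\sigma_u(Y,0)-\beta\|_{0,T}+C_\beta\delta .$$

The differences $a(Y_n,v_n)-a(Y,0)$ and $\sigma(Y_n,v_n)-\sigma(Y,0)$ have $\|\cdot\|_{0,t}$-norm at most $C\|Y_n-Y\|_{0,t}+o(1)$.

Let $d(t)=\limsup_n\mathbb E\|Y_n(t)-Y(t)\|^2$. From (4.8), (4.10) and Fatou's lemma,

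$$d(t)\le C\int_s^td(r)\,dr+C\|\sigma_u(Y,0)-\beta\|^2_{0,T}.$$

Neither $d$ nor $C$ depends on $\beta$, and the last term can be made arbitrarily small. By Gronwall's lemma, $d=0$. $\square$

Call a process $Y$ on $[s,T]$ *attainable* if there are $u_n\in\mathcal A$ with $\sup|u_n|\to0$ and $(Y^{u_n},Y^{u_n}(T))\to(Y,Y(T))$ in $\mathbb L\times\mathbb L_T$. By a diagonal argument, limits of attainable processes are attainable.

**Corollary 4.2.** *$Y_g$ is attainable for every bounded $g\in\mathbb L$.*

*Proof.* Take uniformly bounded step fields $g_j\to g$. By dominated convergence, $(g_j-g)b_u(Y_g,0)\to0$ in $\mathbb L$. Then (2.1) and Gronwall's lemma give $Y_{g_j}\to Y_g$. $\square$

## 5 Density of the graph

We now assume (B) as well. For $f\in\mathbb L$ let $Y^{[f]}$ solve

$$dY=[AY+a(Y,0)+f]\,dt+\sigma(Y,0)\,dM,$$

with the initial condition of Section 4.

**Lemma 5.1.** *$Y^{[f]}$ is attainable for every $f\in\mathbb L$.*

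*Proof.* The map $f\mapsto(Y^{[f]},Y^{[f]}(T))$ is Lipschitz, so we may assume that $f$ is bounded. Put $\gamma(t,x,y)=\rho(x)b_u(t,x,y,0)$. Let $Y_\varepsilon$ solve the above equation with $f$ replaced by the Lipschitz feedback

$$f_\varepsilon=f\,\frac{\gamma(Y_\varepsilon)^2}{\gamma(Y_\varepsilon)^2+\varepsilon}.$$

Then $Y_\varepsilon=Y_g$ for the bounded field $g=f\gamma(Y_\varepsilon)/(\gamma(Y_\varepsilon)^2+\varepsilon)$. So $Y_\varepsilon$ is attainable.

Since $|f_\varepsilon|\le|f|$, the $Y_\varepsilon$ are bounded in $\mathbb L$. Thus $\{|Y_\varepsilon|>K\}$ has measure at most $CK^{-2}$. Outside this set,

$$|f-f_\varepsilon|\le\frac{\varepsilon|f|}{\min_{|y|\le K}\gamma(y)^2+\varepsilon}.$$

The minimum is positive a.e., by (B) and because $\rho\ne0$ a.e. Letting $\varepsilon\to0$ and then $K\to\infty$ shows that $f_\varepsilon\to f$ in $\mathbb L$. Hence $Y_\varepsilon\to Y^{[f]}$. $\square$

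We need one more estimate. Let $X\in L^2(\Omega,\mathcal F_s;V)$ and $K\ge0$. Suppose that $Y$ solves (1.1) after time $s$ with a control $u\in\mathcal A$ and an additional drift $K(X-Y)$. Itô's formula and coercivity give

$$\frac d{dt}\mathbb E\|Y-X\|^2\le(C_u-2K)\,\mathbb E\|Y-X\|^2+C_u\big(1+\mathbb E\|X\|_1^2\big).\tag{5.1}$$

**Lemma 5.2.** *Let $s<t$, $Y(s)\in L^2(\Omega,\mathcal F_s;H)$, $X\in L^2(\Omega,\mathcal F_s;V)$ and $\varepsilon>0$. There is an admissible control on $(s,t]$ with $|u|\le\varepsilon$ and*

$$\mathbb E\|Y^u(t)-X\|^2+\mathbb E\int_s^t\|Y^u-X\|^2\le\varepsilon .$$

*Proof.* Start with the control $0$. By (2.1), $Y(s')\in L^2(\Omega;V)$ for a.e. $s'>s$. Choose such an $s'<t$, so close to $s$ that the integral over $(s,s']$ is below $\varepsilon/2$.

On $(s',t]$ consider the equation with control $0$ and additional drift $f=K(X-Y)$. By (5.1), the remaining error tends to $0$ as $K\to\infty$. Fix a large $K$ and apply Lemma 5.1 on $[s',t]$ to this $f\in\mathbb L$. $\square$

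**Proof of Theorem 1.2(b).** Let $(\hat u,\hat Y,\hat X)$ be the triple to be approximated. We have $\mathcal F_T=\mathcal F_{T-}$, since there is a.s. no jump at $T$. So we may assume that $\hat u\in\mathcal A$, that $\hat Y$ is a step field, and that $\hat X\in L^2(\Omega,\mathcal F_{T'};V)$ for some $T'<T$.

Let $\varepsilon\in(0,1)$. Take a partition $0=s_0<\dots<s_l=T$ of mesh at most $\varepsilon$ which contains $T'$ and the partition of $\hat Y$. Let $X_i$ be the value of $\hat Y$ on $(s_i,s_{i+1}]$, and put $s_i'=s_i+\varepsilon(s_{i+1}-s_i)$. We define $u$ successively.

- On $(s_i,s_i']$, $i<l-1$, use Lemma 5.2 with target $X_i$ and tolerance $\varepsilon/l$.
- On $(s_i',s_{i+1}]$, $i<l-1$, put $u=\hat u$. By (5.1) with $K=0$, we have $\mathbb E\|Y^u-X_i\|^2\le C\varepsilon$ there.
- On the last interval, use Lemma 5.2 with target $\hat X$ and tolerance $\varepsilon$.

Here $C$ depends on the given triple but not on $\varepsilon$. The resulting control is admissible. It equals $\hat u$ outside a set of times of measure at most $(T+1)\varepsilon$, and

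$$\|Y^u-\hat Y\|_{0,T}^2+\mathbb E\|Y^u(T)-\hat X\|^2\le C\varepsilon .$$

This proves the first assertion. If $\hat u=0$, then $|u|\le\varepsilon$, which proves the second. $\square$

## 6 Application to the insider control problem

We use the formulation of [DØ, Section 3]. The variable $Z$ has a Donsker delta functional, and $\mathbb E[\delta_Z(z)\mid\mathcal F_T]$ is its conditional density given $\mathcal F_T$. We only need this conditional density to exist.

The coefficients may depend measurably on a parameter $z$, with (B) and (C) holding for all $z$ and the same constants. An insider control is a jointly measurable family $u(t,x,z)$ of admissible controls. One solves (1.1) with parameter $z$ and then substitutes $z=Z$.

**Theorem 6.1 (The value in the supercritical case).** *Assume (B), (C) and that the operator is supercritical. Let $h$ and $h_T$ be bounded, measurable, and continuous in $(y,u)$. Then*

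$$\sup_uJ(u)=\mathbb E\Big[\int_0^T\!\!\int_D\sup_{y\in\mathbb R,\,v\in\mathbb U}h(t,x,y,v,Z)\,dx\,dt+\int_D\sup_{y\in\mathbb R}h_T(x,y,Z)\,dx\Big].\tag{6.1}$$

*A control is optimal if and only if it and its state attain these pointwise suprema almost everywhere. If $a,b,c,h,h_T$ do not depend on $z$, then a controller without inside information has the same value.*

*Proof.* The inequality $\le$ is clear. The suprema may be taken over a countable dense set. So for each $\varepsilon>0$ there are finitely valued measurable functions $\hat u(t,x,z)$, $\hat Y(t,x,z)$, $\hat X(x,z)$ whose payoff is within $\varepsilon$ of the right side.

Give $\Omega\times\mathbb R$ the product $\mathbb Q$ of $\mathbb P$ and the standard normal law, and include the coordinate $z$ in the initial $\sigma$-field. Theorem 1.2(b) applies on this space. Passing to a subsequence, we obtain insider controls $u_n$ such that $(u_n,Y^{u_n},Y^{u_n}(T))\to(\hat u,\hat Y,\hat X)$ almost everywhere.

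Since $Z$ has a conditional density, the law of $(\omega,Z(\omega))$ on $\mathcal F_T\otimes\mathcal B(\mathbb R)$ is absolutely continuous with respect to $\mathbb Q$. By bounded convergence, $J(u_n)$ tends to the payoff of $(\hat u,\hat Y,\hat X)$. This proves (6.1), and the optimality criterion follows.

If the data do not depend on $z$, the same argument works on $\Omega$ itself. $\square$

The right side of (6.1) bounds the payoff of every control and every trajectory. So rougher controls, or knowledge of the entire future, cannot raise the value.

## 7 Controls which are Hölder continuous in $x$

We now ask how much spatial regularity must be imposed on the controls to keep the states bounded. On the torus let $|\nabla|=(-\Delta)^{1/2}$ and

$$A_u=-|\nabla|^p-(1+u/2)|\nabla|^r,\qquad0<r\le p\le2 .$$

This family satisfies (L), and it is supercritical exactly when $r>p/2$. For $\gamma\in(0,1]$ and $K>0$, let $\mathcal A_{\gamma,K}$ be the set of $u\in\mathcal A$ with $\sup_{t,\omega}\|u(t,\cdot)\|_{C^\gamma}\le K$.

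**Theorem 7.1.** *Assume (B), (C) and $r>p/2$. Put $\gamma_*=(2r-p)/4$. For every $K>0$, the set $\{(Y^u,Y^u(T)):u\in\mathcal A_{\gamma,K}\}$ is dense in $\mathbb L\times\mathbb L_T$ if $\gamma<\gamma_*$, and bounded if $\gamma>\gamma_*$.*

For a controlled diffusivity, $p=r=2$, the critical exponent is $1/2$.

*Proof.* Here $\delta_n\le C|k_n|^{-\gamma_*}$. For $\gamma<\gamma_*$ and fixed $g$, the controls (4.2) therefore satisfy $\|v_n\|_{C^\gamma}\le C|k_n|^{\gamma-\gamma_*}\to0$. When $\hat u=0$, each piece of the control built in Section 5 is either $0$ or some $v_n$, with $n$ as large as we wish. This gives the density.

For $\gamma>\gamma_*$ we use a multiplier estimate of a familiar kind; compare [K]. Write $s=\gamma_*$. The first inequality in (2.2), for the exponent $|k|^{2s}$, gives

$$\||\nabla|^s(u\phi)\|\le\||\nabla|^s\phi\|+CK\|\phi\|,$$

because $\int(|y|^{2\gamma}\wedge1)|y|^{-d-2s}dy<\infty$. Note that $r-s=s+p/2\ge3s$. With $\phi=\varphi+|\nabla|^{2s}\varphi$, interpolation gives

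$$
\begin{aligned}
\tfrac12\big|\langle|\nabla|^r\varphi,u\phi\rangle\big|&\le\tfrac12\||\nabla|^{s+p/2}\varphi\|\big(\||\nabla|^{3s}\varphi\|+C_K\|\varphi\|_{H^{2s}}\big)\\
&\le\tfrac34\||\nabla|^{s+p/2}\varphi\|^2+C_K\|\varphi\|^2 .
\end{aligned}
$$

Hence $A_u$ is coercive in $H^{s+p/2}\subset H^s\subset H^{s-p/2}$, uniformly over $\mathcal A_{\gamma,K}$. The same computation shows that it is uniformly bounded in this triple.

By (2.3) for the exponent $|k|^{2s}$, we have $\|\sigma(Y,u)\|_{H^s}\le C_K(1+\|Y\|_{H^s})$. Since $V\subset H^s$ and $H\subset H^{s-p/2}$, estimate (2.1) applies to $Y^u$ in the stronger triple. Gronwall's lemma gives $\sup_t\mathbb E\|Y^u(t)\|^2_{H^s}\le C_K$. $\square$

## 8 Examples

In these examples the controller has no inside information.

### 8.1 A strict maximum of the Hamiltonian which is not locally optimal

On the circle consider

$$dY=(1+u/2)Y''dt+u\,dB,\qquad Y(0)=0,$$

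$$J(u)=\mathbb E\Big[\int Y(T,x)\,dx-\int_0^T\!\!\int u^2\,dx\,dt\Big].$$

For $u=0$ the state is $0$, and the adjoint equation of [DØ] has the constant solution $(1,0)$. Along this trajectory the Hamiltonian is $-u^2$, which has a strict maximum at $0$. The control $0$ is indeed optimal among controls independent of $x$.

Nevertheless, Theorem 1.2(b) gives $\sup\{J(u):|u|\le\varepsilon\}=+\infty$ for every $\varepsilon>0$. The sufficient maximum principle of [DØ] does not apply, because the term $uY''$ is not jointly concave.

### 8.2 Multiplicative noise

In a bounded domain let

$$dY=(1+u/2)\Delta Y\,dt+uY\,dB,$$

with zero boundary values and a deterministic $\xi\ge0$, $\xi\ne0$. Assumption (B) fails at $y=0$, but Corollary 4.2 does not use it. Here $\rho$ is a positive constant. Taking $g=K/\rho$ shows that $e^{Kt}e^{t\Delta}\xi$ is attainable for every $K$. Hence the expected utility $\mathbb E\int_D\sqrt{Y(T,x)^+}\,dx$ is unbounded over arbitrarily small controls.

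### 8.3 Lévy noise

Theorem 1.2(b) does not cover pure jump noise. For one model equation we can decide that case too. Let $L(t)=b_0B(t)+\int_0^t\!\int\zeta\,\tilde N(ds,d\zeta)$ with $\int\zeta^2\nu(d\zeta)<\infty$, and consider on the circle

$$dY=(1+u/2)Y''dt+u\,dL,\qquad Y(0)=0 .$$

**Theorem 8.1.** *We have $\sup_{u\in\mathcal A}\mathbb E\int Y^u(T,x)\,dx=\infty$ if and only if $L$ has infinite variation.*

*Proof.* If $L$ has finite variation, the equation holds pathwise. The parabolic maximum principle bounds $|Y(T,x)|$ by the total variation of $L$, which is integrable.

Suppose that $L$ has infinite variation. Fix $\delta\in(0,1/20]$, and put $\lambda=n^2$ and $t_j=j/\lambda$. Define recursively, with $\operatorname{sgn}0=1$,

$$d\Xi=-\lambda\Xi\,dt+\Gamma\,dL,\qquad\Xi(0)=0,\qquad\Gamma=-\operatorname{sgn}\Xi(t_j)\ \text{ on }(t_j,t_{j+1}].$$

Use the control $u=\delta\Gamma\cos nx$. Put $S=-\frac14\delta^2\lambda\Gamma\Xi$, and let $\Theta'=-4\lambda\Theta+S$ with $\Theta(0)=0$. A direct computation shows that $R=Y-\delta\Xi\cos nx-\Theta\cos2nx$ solves

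$$\partial_tR=(1+u/2)R''+S-2\lambda u\Theta\cos2nx .$$

Since $4\lambda\int_0^T|\Theta|\le\int_0^T|S|$, the maximum principle gives

$$R(T,x)\ge\int_0^TS\,dt-\frac\delta2\int_0^T|S|\,dt.\tag{8.1}$$

We have $\Xi(t_{j+1})=e^{-1}\Xi(t_j)+\Gamma I_j$, where $I_j$ is independent of $\mathcal F_{t_j}$ and distributed as $I=\int_0^{1/\lambda}e^{\lambda r-1}dL(r)$. Put $\ell=\mathbb E|I|$. Because $I$ is centred, $\mathbb E|y\pm I|\ge\max(|y|,\ell-|y|)\ge\ell/2$ for every real $y$. Thus

$$\ell/2\le\mathbb E|\Xi(t_j)|\le\ell/(1-e^{-1}),\qquad j\ge1 .$$

The process $e^{\lambda t}\Xi(t)$ is a martingale. Hence $\mathbb E|\Xi(t)|\le5\ell$ for all $t$. Also $\mathbb E[-\Gamma\Xi(t)]\ge\ell/(2e)$ for $t>t_1$, and this expectation is $0$ for $t\le t_1$. Since $Y$ and $R$ have the same spatial mean, (8.1) gives

$$\frac1{2\pi}\,\mathbb E\int Y(T,x)\,dx\ge\frac{\delta^2\lambda\ell}{4}\Big(\frac{T-1/\lambda}{2e}-\frac{5\delta T}2\Big).$$

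The bracket has a positive limit, so it remains to show that $\lambda\ell\to\infty$.

Put $\Psi(w)=\frac12b_0^2w^2+\int(1-\cos w\zeta)\,\nu(d\zeta)$. Then

$$|\mathbb Ee^{iwI}|=\exp\Big(-\frac1\lambda\int_0^1\Psi(we^{-r})\,dr\Big),\qquad \ell=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathbb Ee^{iwI}}{w^2}\,dw .$$

By Fatou's lemma,

$$\liminf_{n\to\infty}\lambda\ell\ge\frac2\pi(1-e^{-1})\int_0^\infty\frac{\Psi(w)}{w^2}\,dw .$$

The last integral is infinite, because $b_0\ne0$ or $\int|\zeta|\,\nu(d\zeta)=\infty$. $\square$

This is the same condition under which a controller who knows the whole path of $L$ can make $\int_0^Tu\,dL$ arbitrarily large with bounded step functions $u$.
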